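# A Single Reduction for the NP-Completeness of Intra-Ring SONET Design with Demand Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali, Smith, and Lee proved that the decision version of intra-ring synchronous optical network (SONET) design with splittable demands is NP-complete, even when the demand graph is a matching, and even when it is a star. They used two reductions from the Partition Problem and relied on polynomial-time linear programming for membership in NP. We prove both statements with one reduction, again using two rings. The budget allows one spare add-drop multiplexer, whereas splitting a demand requires two. We also replace linear programming by an elementary forest argument, which gives a short certificate even when the number of rings is written in binary. The only result quoted in the proof is the NP-completeness of the Partition Problem.

*Key words:* SONET ring, demand splitting, computational complexity.

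---

This paper concerns the complexity of placing add-drop multiplexers (ADMs) on the rings of a synchronous optical network. A demand graph on $n$ nodes specifies the traffic between pairs of nodes. Each of $m$ rings can hold a limited number of nodes and carry a limited amount of traffic. A demand may be divided among several rings, provided that each of them has an ADM at both ends of that demand. The question is whether a given number of ADMs suffices.

Sherali et al. (2000, Propositions 3 and 4) showed that this question is NP-complete for matchings and for stars. For matchings, they reduce from the Partition Problem with a budget of $n$ ADMs, so that no node can be duplicated. For stars, they use a budget of $n+1$ and a second argument, which identifies the duplicated node as the center and then partitions the leaves. For membership in NP, they guess the ADM locations and solve a linear program, a step that rests on the theorem of Khachiyan (1979).

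Related problems have been treated in similar ways. Chiu and Modiano (2000) reduce bin packing to ADM minimization with star demands, and Chow and Lin (2004) do so for bidirectional rings. These arguments eliminate a split demand by moving it to a new ring, which a bound on $m$ may forbid. Goldschmidt et al. (2003) prove hardness for unit demands on general graphs. For bin packing with splittable items, Epstein and van Stee (2006) exclude splitting by counting the available places for fragments.

We keep the encoding of Sherali et al., in which the given integers become demands and each of two rings can carry half of their total. The change is to use the budget $n+1$ for both graphs and to argue about demands. A split demand duplicates both of its ends, so this budget excludes splitting regardless of which node is duplicated. The two proofs then become one. For membership in NP, we use the classical forest structure of transportation solutions (Dantzig 1951), which also underlies the integrality result of Sherali et al. (2000, Proposition 2). Cycle elimination was applied to splittable packing by Chung et al. (2006), and Bals et al. (2026) record the bins filled by a single item through multiplicities, as we do for rings.

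Section 1 states the model and puts its solutions in a convenient form. Section 2 proves the theorem, and Section 3 summarizes the comparison with the original proof.

## 1. Problem Formulation

Let $G(N,E)$ be a graph with $n$ nodes and a positive integer demand $d_\rho$ on each edge $\rho\in E$. We are also given positive integers $m$ (the number of rings), $b$ (the traffic capacity of a ring), and $R$ (the node capacity of a ring). All numbers are written in binary. Put $M=\{1,\ldots,m\}$.

A *design* consists of node sets $N_k\subseteq N$ and real allocations $y_{\rho k}\ge 0$, for $\rho\in E$ and $k\in M$, such that

$$\sum_{k\in M} y_{\rho k}=d_\rho \qquad \forall \rho\in E, \tag{1a}$$

$$\sum_{\rho\in E} y_{\rho k}\le b \qquad \forall k\in M, \tag{1b}$$

$$|N_k|\le R \qquad \forall k\in M, \tag{1c}$$

$$\text{both ends of }\rho\text{ lie in }N_k\text{ whenever }y_{\rho k}>0. \tag{1d}$$

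Its *cost* is the number of ADMs, $\sum_k |N_k|$. This is the model RD of Sherali et al. (2000), with $N_k=\{i: x_{ik}=1\}$ and $y_{\rho k}=d_\rho f_{\rho k}$. A demand is *split* if more than one ring carries a positive amount of it. We call $(y_{\rho k})_{\rho\in E}$ the *load vector* of ring $k$.

The following proposition is used only for membership in NP.

**Proposition 1.** *In any design, the traffic can be reallocated, without changing the sets $N_k$, so that all load vectors are integral and there are at most $2|E|+1$ distinct ones.*

**Proof.** Write $y$ as a table with a row for each demand and a column for each ring, and append a row for unused capacity. Every column then sums to $b$, and every row has an integer sum. Among the allocations feasible for the given sets $N_k$, choose one whose table has the fewest positive entries. Regard these entries as the edges of a bipartite graph $H$ on the rows and columns.

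Suppose that $H$ has a cycle, and let $\varepsilon$ be the smallest entry on it. Starting at that entry, alternately subtract and add $\varepsilon$ around the cycle. This preserves nonnegativity and all row and column sums, and it creates no new positive entry. Hence (1) still holds with fewer positive entries, a contradiction. Thus $H$ is a forest.

If there were nonintegral entries, the subforest formed by them would have a leaf. This would be a row or column with an integer sum and exactly one nonintegral entry, which is impossible.

Finally, $H$ has $m+|E|+1$ vertices and therefore at most $m+|E|$ edges. Each of the $m$ columns has a positive entry, so at most $|E|$ columns have more than one. Every other column is $b$ times one of the $|E|+1$ unit vectors. ■

## 2. Computational Complexity Analysis

The decision problem **SONET-DP** asks, for the data of Section 1 and an integer $\kappa$, whether there is a design of cost at most $\kappa$.

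The **Partition Problem** asks, for positive integers $a_1,\ldots,a_p$ with even sum $2b$, whether some subcollection has sum $b$. It is NP-complete (Karp 1972; Garey and Johnson 1979, Problem SP12).

By a *matching* we mean a graph in which every component is a single edge.

**Proposition 2** (Sherali et al. 2000). *SONET-DP is NP-complete. It remains so when $m=2$ and $G$ is a matching, and when $m=2$ and $G$ is a star.*

**Proof.** As a certificate, list the distinct load vectors given by Proposition 1, with multiplicities summing to $m$. The list consists of $O(|E|^2)$ integers between $0$ and $\max\{b,m\}$. The verifier places on each ring just the ends of the demands that it carries, which by (1d) enlarges no set $N_k$. It then checks (1a)–(1c) and the cost by integer arithmetic, weighting the sums over rings by the multiplicities. Hence SONET-DP is in NP.

Given $a_1,\ldots,a_p$ with sum $2b$, let $G$ be a matching or a star with $p$ edges having these demands. Take rings of capacity $b$, and set

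$$m=2,\qquad R=n,\qquad \kappa=n+1.$$

This construction takes polynomial time. Every node is an end of a positive demand, so every design has $N_1\cup N_2=N$ and cost

$$|N_1|+|N_2|=n+|N_1\cap N_2|. \tag{2}$$

Thus a design meets the budget exactly when its two rings share at most one node.

If the demands can be divided into two groups of sum $b$, put each group, with its ends, on its own ring. A shared node must have degree greater than one, and $G$ has at most one such node. The budget is therefore met.

Conversely, if the rings share at most one node, then no demand is split, since both ends of a split demand would be shared. The rings therefore divide $a_1,\ldots,a_p$ into two groups, each of sum at most $b$. As the total is $2b$, both sums equal $b$. ■

**Remark 1.** The value $n+1$ is the only budget for which this construction serves both graphs. With $\kappa\le n$, the star instance always has answer no, because both rings must carry traffic and hence contain the center. With $\kappa\ge n+2$, both instances always have answer yes: fill the first ring with the demands in order, splitting at most one, and put the rest on the second ring. For matchings, the latter fact appears in Remark 2 of Sherali et al. (2000).

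**Remark 2.** The original certificate is the node-to-ring assignment, which has $nm$ entries. It has polynomial length when the rings are listed individually or $m$ is written in unary. Under that convention, the integral table $y$ is itself a certificate, and the last paragraph of the proof of Proposition 1 can be omitted. The next example shows why the rings cannot be listed one by one when $m$ is written in binary.

**Example 1.** Let $G$ be a single edge with demand $2^t$, and let $b=1$, $R=2$, $m=2^t$, and $\kappa=2^{t+1}$. This yes-instance has $O(t)$ bits, although every design uses all $2^t$ rings. Our certificate consists of the load vector $(1)$ with multiplicity $2^t$.

## 3. Summary and Conclusions

We have reproved the NP-completeness of intra-ring SONET design with demand splitting, including the two-ring cases of matching and star demand graphs. The original proof is already short, and the simplification is correspondingly modest. Its two hardness arguments are replaced by one, based on (2), whose converse direction uses nothing about the graph except that it has no isolated nodes.

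The membership argument takes more lines than a citation of polynomial-time linear programming. In return, it removes that theorem from the proof, leaves the verifier only arithmetic to perform, and covers a binary-encoded number of rings. As in the original, the reduction establishes NP-completeness in the ordinary sense, not the strong sense.
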